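# A short proof of the minimax rates for signals in modulation spaces

Claude

*Autonomous unpublished manuscript*

A signal in a modulation space can be recovered from white noise by thresholding its Gabor coefficients, and Dahlke, Heuer, Holzmann and Tafo proved that this procedure is rate-optimal up to a logarithm. We give a short proof of their upper and lower bounds, in every dimension, for all $0<p\le 2$, and for isotropic and anisotropic weights at once. The main point is that the test functions for the lower bound need not be orthogonal, or even linearly independent: a Bessel inequality suffices. One scalar estimate gives the upper bound for both soft and hard thresholding, with a smaller power of the logarithm.

*Index Terms*—Assouad's method, Bessel inequality, Gabor frame, minimax estimation, modulation space, thresholding.

## I. INTRODUCTION

The distribution of a signal $f\in\mathcal L^2(\mathbb R^d)$ over time and frequency is described by its short-time Fourier transform

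$$Vf(x,\omega)=\int_{\mathbb R^d}f(y)\,\varphi(y-x)\,e^{-2\pi i\langle\omega,y\rangle}\,dy,\qquad \varphi(y)=2^{d/4}e^{-\pi|y|^2}.$$

Weighted integrability of $Vf$ defines the modulation spaces. Dahlke, Heuer, Holzmann, and Tafo [3] studied how well a member of such a space can be estimated from

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad x\in\mathbb R^d,\tag{1}$$

where $dW$ is real Gaussian white noise. Their main result [3, Theorem 5], with isotropic case [3, Theorems 3 and 4], consists of a risk bound for Gabor thresholding and a minimax lower bound that matches it up to a logarithm. Tafo [11] extends the scope to $\alpha$-modulation spaces on the line, and Parhi and Unser [10] obtain related approximation rates with Wilson bases.

Most of the work in [3] goes into the lower bound. Gaussian atoms are placed on a widely spaced lattice, and their cross terms are estimated to obtain two-sided bounds on the distances between hypotheses. The Varshamov–Gilbert bound and Fano's lemma then give the rate.

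Our proof needs none of these steps. Let $g_\lambda$ be real unit vectors and consider the signals $\varepsilon\sum_\lambda\pm g_\lambda$. Changing the sign at $\lambda$ moves the signal by $2\varepsilon$ in $\mathcal L^2$, which cannot be detected reliably. It also changes $\langle f,g_\lambda\rangle$ by exactly $2\varepsilon$, *however much the atoms overlap*. So each of these inner products incurs a squared error of order $\varepsilon^2$, and a Bessel inequality adds up the errors. The Bessel inequality is itself a special case of the estimate that places the signals in the modulation space.

Changing one sign at a time is the method of Assouad [1]; see also Tsybakov [12, Chapter 2], and Donoho, Liu, and MacGibbon [6] for orthogonal hypercubes in white noise. Our simplification lies in applying it to the inner products $\langle f,g_\lambda\rangle$ instead of the signs, so that no orthonormal or Riesz system has to be constructed. For the upper bound we follow, as does [3], the oracle approach of Donoho and Johnstone [5]; see Haltmeier and Munk [9] for general frames. The required oracle inequality, which [3] derives from cited results, is proved here directly.

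Section II fixes the setting, Section III states the results, and Section IV concludes. All proofs are in Section V, and they use no result of [3].

## II. WEIGHTS, MODULATION SPACES AND GABOR FRAMES

For $s>0$ and $u,v\ge0$ consider the weights

$$m_s(x,\omega)=(1+|x|^2+|\omega|^2)^{s/2},\qquad m_{u,v}(x,\omega)=(1+|x|^2)^{u/2}+(1+|\omega|^2)^{v/2}.$$

If $m$ is one of these and $p\in(0,2]$, the *modulation space* $\mathcal M^p_m$ consists of the $f\in\mathcal L^2(\mathbb R^d)$ with

$$\|f\|_{\mathcal M^p_m}^p=\int_{\mathbb R^{2d}}|Vf(z)|^p\,m(z)^p\,dz<\infty .$$

Let $\mathcal B^p_m(R)$ be its closed ball of radius $R$. Admitting tempered distributions, or another nonzero Schwartz window, gives the same space with an equivalent quasi-norm; see Gröchenig [8] and Galperin and Samarah [7]. Recall also that $\|Vf\|_{\mathcal L^2}=\|f\|_{\mathcal L^2}$.

Let $\Lambda=\alpha\mathbb Z^d\times\beta\mathbb Z^d$, and let

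$$h_\lambda(y)=e^{2\pi i\langle\omega,y-x\rangle}h(y-x),\qquad\lambda=(x,\omega)\in\Lambda,$$

be a *Gabor frame* with upper frame bound $B$ and canonical dual window $\tilde h$. With $\vartheta_\lambda=\langle f,\tilde h_\lambda\rangle$ we then have

$$f=\sum_{\lambda\in\Lambda}\vartheta_\lambda h_\lambda,\qquad\Big\|\sum_{\lambda\in\Lambda}c_\lambda h_\lambda\Big\|_{\mathcal L^2}^2\le B\sum_{\lambda\in\Lambda}|c_\lambda|^2.\tag{2}$$

The estimators in [3] are defined under the assumption that the weighted $\ell^p$ norm of $(\vartheta_\lambda)$ is equivalent to the modulation norm. We assume only one half of this:

$$\sum_{\lambda\in\Lambda}|\vartheta_\lambda|^p\,m(\lambda)^p\lesssim\|f\|^p_{\mathcal M^p_m}.\tag{3}$$

Constants in $\lesssim$ may depend on $d$, $p$, the weight and the frame, but never on $f$, $R$, $\varepsilon$ or the truncation radius $K$ below. The lower bound uses neither (2) nor (3).

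## III. THRESHOLDING ESTIMATORS AND RATES OF CONVERGENCE

The empirical coefficients in (1) are

$$Y_\lambda=\int\overline{\tilde h_\lambda}\,dY=\vartheta_\lambda+Z_\lambda .$$

The real and imaginary parts of $Z_\lambda$ are centered normal with variance at most $\sigma^2$, where $\sigma=\varepsilon\|\tilde h\|_{\mathcal L^2}$. Throughout, $t$ denotes either soft or hard thresholding,

$$t(y;\mu)=\operatorname{sign}(y)(|y|-\mu)_+\qquad\text{or}\qquad t(y;\mu)=y\,\mathbf 1(|y|\ge\mu),$$

applied separately to real and imaginary parts. We use the following variant of the inequalities in [5].

**Proposition 1.** *Let $\theta\in\mathbb C$ and $\mu\ge\sigma>0$, and let $\Re Z$ and $\Im Z$ be centered normal with variance at most $\sigma^2$. Then, with an absolute constant,*

$$\mathbb E\,|t(\theta+Z;\mu)-\theta|^2\lesssim\min(|\theta|^2,\mu^2)+\mu^2e^{-\mu^2/(2\sigma^2)}.$$

Let $K$ be such that $N=\#\{\lambda\in\Lambda:|\lambda|\le K\}\ge2$. The estimator of [3] is

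$$\hat f=\sum_{|\lambda|\le K}t(Y_\lambda;\mu)\,h_\lambda,\qquad\mu=\sigma\sqrt{2\log N}.$$

We compare it with arbitrary measurable $\mathcal L^2$-valued estimators $\hat f_\varepsilon$ based on $Y$.

### Isotropic weight function

**Theorem 2.** *Let $p\in(0,2]$ and $s,R>0$. Suppose that $\varepsilon^{-\frac{d(2-p)+sp}{s(2d+sp)}}\lesssim K\lesssim\varepsilon^{-A}$ for a fixed $A$. Then for $f\in\mathcal B^p_{m_s}(R)$ and $\varepsilon\le\min(R,1/2)$,*

$$\mathbb E_f\|\hat f-f\|_{\mathcal L^2}^2\lesssim\max\big(R^2,R^{\frac{2dp}{2d+sp}}\big)\,\log(1/\varepsilon)\;\varepsilon^{\frac{2d(2-p)+2sp}{2d+sp}},$$

*where the constant also depends on those in the condition on $K$. Moreover,*

$$\liminf_{\varepsilon\downarrow0}\;\varepsilon^{-\frac{2d(2-p)+2sp}{2d+sp}}\;\inf_{\hat f_\varepsilon}\sup_{f\in\mathcal B^p_{m_s}(R)}\mathbb E_f\|\hat f_\varepsilon-f\|_{\mathcal L^2}^2>0 .$$

Since $m_s\asymp m_{s,s}$, this is the case $u=v=s$ of the next theorem.

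### Anisotropic weight function

Put

$$r=\min(u,v),\qquad\gamma=\frac du+\frac dv,\qquad\frac1q=\frac1p+\frac1\gamma,$$

with $\gamma=\infty$ and $q=p$ if $r=0$. The exponents in [3, Theorem 5] are then

$$q=\frac{pd(u+v)}{d(u+v)+puv},\qquad 2-q=\frac{(2-p)d(u+v)+2puv}{d(u+v)+puv}.$$

**Theorem 3.** *Let $p\in(0,2]$, $u,v\ge0$, $m=m_{u,v}$ and $R>0$.*

*(a) For all $\varepsilon>0$, all $K$ with $N\ge2$, and all $f\in\mathcal B^p_m(R)$,*

$$\mathbb E_f\|\hat f-f\|_{\mathcal L^2}^2\lesssim R^q\mu^{2-q}+\mu^2+R^2K^{-2r}.\tag{4}$$

*In particular, suppose that $r>0$ and $\varepsilon^{-(2-q)/(2r)}\lesssim K\lesssim\varepsilon^{-A}$ for a fixed $A$. Then for $\varepsilon\le\min(R,1/2)$,*

$$\mathbb E_f\|\hat f-f\|_{\mathcal L^2}^2\lesssim\max(R^2,R^q)\,\log(1/\varepsilon)\,\varepsilon^{2-q},\tag{5}$$

*where the constant also depends on those in the condition on $K$.*

*(b) There is a constant $c=c(d,p,u,v)>0$ such that for $0<\varepsilon\le cR$,*

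$$\inf_{\hat f_\varepsilon}\sup_{f\in\mathcal B^p_m(R)}\mathbb E_f\|\hat f_\varepsilon-f\|_{\mathcal L^2}^2\ge c\,R^q\varepsilon^{2-q}.\tag{6}$$

*This remains true if the supremum is restricted to real-valued signals.*

*Remark 1.* Inequality (5) with $R=\|f\|_{\mathcal M^p_m}$, together with (6), gives [3, Theorem 5], and it allows a smaller $K$. For fixed $R$ and $\varepsilon\downarrow0$, (4) improves the logarithmic factor to $(\log(1/\varepsilon))^{1-q/2}$.

*Remark 2.* The statement in [3] leaves three conditions implicit: $\varepsilon$ is small relative to the norm of $f$, $K$ is not arbitrarily large, and $r>0$ (its condition on $K$ divides by $r$). None of them is needed in (4). Section V-C shows that (5) fails without the first two, and that no uniformly consistent estimator exists when $r=0$.

*Remark 3.* It is suggested in [3] that the logarithm can be avoided. For $r>0$ and known $p,u,v,R$, Proposition 1 confirms this: thresholds that grow with $m(\lambda)$ attain the order in (6). The argument, also in Section V-C, adapts the level-dependent wavelet thresholds of Delyon and Juditsky [4]; see also Cai [2, Section 2.3].

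## IV. CONCLUSIONS AND OUTLOOK

Both bounds come from one count: about $T^\gamma$ lattice points have weight at most $T$. Thresholding pays about $\mu^2$ for each of them. Every estimator pays about $\varepsilon^2$ for each, as long as the corresponding cube of signals fits into the ball. Redundancy of the atoms enters only through Bessel constants. Since Lemma 5 below involves no time-frequency structure, it is also available for other redundant systems.

## V. PROOFS

### A. Proofs of Proposition 1 and Theorem 3(a)

*Proof of Proposition 1.* By treating real and imaginary parts separately and rescaling, we may take $\theta$ and $Z$ real and $\sigma=1\le\mu$. Put $a=(\mu-|\theta|)_+$. If $|Z|<a$, then $|\theta|<\mu$ and $t(\theta+Z;\mu)=0$. Since $|t(y;\mu)-y|\le\mu$ for all real $y$, it follows that

$$|t(\theta+Z;\mu)-\theta|^2\le\min(\theta^2,\mu^2)+(\mu+|Z|)^2\,\mathbf 1(|Z|\ge a).$$

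Integrating the tail bound $\mathbb P(Z^2\ge w)\le2e^{-w/2}$ gives $\mathbb E[Z^2\mathbf 1(|Z|\ge a)]\le2(a^2+2)e^{-a^2/2}$. Hence the last term has expectation $\lesssim\mu^2e^{-a^2/2}$. Finally,

$$\mu^2e^{-a^2/2}\le\begin{cases}e\,\mu^2e^{-\mu^2/2}&\text{if }|\theta|\le1/\mu,\\[2pt] \mu^2e^{-\mu^2/8}\lesssim\mu^{-2}\le\min(\theta^2,\mu^2)&\text{if }1/\mu<|\theta|<\mu/2,\\[2pt] \mu^2\le4\min(\theta^2,\mu^2)&\text{if }|\theta|\ge\mu/2.\end{cases}\qquad\square$$

*Proof of Theorem 3(a).* We have $\mu\ge\sigma$ and $Ne^{-\mu^2/(2\sigma^2)}=1$. So (2) and Proposition 1 give

$$\mathbb E_f\|\hat f-f\|_{\mathcal L^2}^2\lesssim\sum_{\lambda\in\Lambda}\min(|\vartheta_\lambda|^2,\mu^2)+\mu^2+\sum_{|\lambda|>K}|\vartheta_\lambda|^2 .$$

By (3) and $p\le2$ we have $\sum_\lambda|\vartheta_\lambda|^2m(\lambda)^2\lesssim R^2$. As $m(\lambda)\gtrsim|\lambda|^r$, the last sum is $\lesssim R^2K^{-2r}$.

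For the first sum we use $\min(|\vartheta_\lambda|^2,\mu^2)\le\mu^{2-p}|\vartheta_\lambda|^p$. If $r=0$, this and (3) already give (4). If $r>0$, the set $\{m\le T\}$ is empty for $T<2$ and is contained in $\{|x|\le T^{1/u},\,|\omega|\le T^{1/v}\}$. Therefore

$$\#\{\lambda\in\Lambda:m(\lambda)\le T\}\lesssim T^\gamma\qquad\text{for all }T>0.\tag{7}$$

Splitting the sum at $m(\lambda)=T$ and choosing $T^{\gamma+p}=(R/\mu)^p$, we obtain

$$\sum_{\lambda\in\Lambda}\min(|\vartheta_\lambda|^2,\mu^2)\lesssim\mu^2T^\gamma+\mu^{2-p}R^pT^{-p}=2R^q\mu^{2-q}.$$

This proves (4). Under the additional assumptions, $\mu^2\lesssim\varepsilon^2\log(1/\varepsilon)$, $\varepsilon^2\le R^q\varepsilon^{2-q}$ and $K^{-2r}\lesssim\varepsilon^{2-q}$, which gives (5). $\square$

### B. Proof of Theorem 3(b)

For $\lambda=(k,l)\in\mathbb Z^d\times\mathbb Z^d$ define a real atom, using Hartley's kernel $\cos+\sin$, by

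$$g_\lambda(y+k)=\varphi(y)\big(\cos2\pi\langle l,y\rangle+\sin2\pi\langle l,y\rangle\big).$$

The square of the right side is $\varphi(y)^2$ plus an odd function, so $\|g_\lambda\|_{\mathcal L^2}=1$. The first lemma is a Gaussian case of the standard synthesis bound [7, 8], which we prove directly.

**Lemma 4.** *For every finitely supported sequence $(c_\lambda)$,*

$$\Big\|\sum_\lambda c_\lambda g_\lambda\Big\|_{\mathcal M^p_m}^p\lesssim\sum_\lambda|c_\lambda|^p\,m(\lambda)^p.\tag{8}$$

*Moreover, there is $B_0=B_0(d)$ such that*

$$\sum_\lambda|\langle F,g_\lambda\rangle|^2\le B_0\|F\|_{\mathcal L^2}^2\qquad\text{for all }F\in\mathcal L^2.\tag{9}$$

*Proof.* Let $\varphi_\lambda(y)=e^{2\pi i\langle l,y-k\rangle}\varphi(y-k)$. By Euler's formula, $f=\sum c_\lambda g_\lambda$ equals $\sum b_\lambda\varphi_\lambda$ with $|b_{k,l}|\le|c_{k,l}|+|c_{k,-l}|$. As $m$ is even in $l$, it suffices to prove (8) with $b$ on the right side.

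The Gaussian integral gives $|V\varphi_\lambda(z)|=G(z-\lambda)^2$, where $G(z)=e^{-\pi|z|^2/4}$. The function $\sum_{\lambda\in\mathbb Z^{2d}}G(z-\lambda)$ is continuous and periodic, hence bounded. Therefore

$$|Vf(z)|^p\le\Big(\sum_\lambda|b_\lambda|\,G(z-\lambda)^2\Big)^p\lesssim\max_\lambda|b_\lambda|^p\,G(z-\lambda)^p\le\sum_\lambda|b_\lambda|^p\,G(z-\lambda)^p .$$

Multiply by $m(z)^p$, use $m(z)\le m(\lambda)(1+|z-\lambda|)^{\max(u,v)}$ in each term, and integrate. This gives (8).

For $p=2$ and $u=v=0$, (8) says that $(c_\lambda)\mapsto\sum c_\lambda g_\lambda$ is bounded from $\ell^2$ to $\mathcal L^2$. Boundedness of the adjoint is (9). $\square$

**Lemma 5.** *Let $(g_\lambda)_{\lambda\in I}$ be any $n$ real unit vectors in $\mathcal L^2$ satisfying (9). For $\iota\in\{-1,1\}^I$ put $f_\iota=\varepsilon\sum_{\lambda\in I}\iota_\lambda g_\lambda$. Then every estimator satisfies*

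$$\max_\iota\,\mathbb E_{f_\iota}\|\hat f_\varepsilon-f_\iota\|_{\mathcal L^2}^2\ge\frac{\kappa}{B_0}\,n\,\varepsilon^2,\qquad\kappa=\mathbb P\big(\mathcal N(0,1)\ge1\big).$$

*Proof.* Write $\mathbb P_\iota$ and $\mathbb E_\iota$ for the law of $Y$ and the expectation under $f_\iota$. Put $\Delta_{\iota,\lambda}=\langle\hat f_\varepsilon-f_\iota,g_\lambda\rangle$.

Fix $\lambda$, and let $\iota,\iota'$ differ only at $\lambda$, with $f_{\iota'}-f_\iota=2\varepsilon g_\lambda$. For every observation we have $\Delta_{\iota,\lambda}-\Delta_{\iota',\lambda}=2\varepsilon$, and hence

$$|\Delta_{\iota,\lambda}|^2+|\Delta_{\iota',\lambda}|^2\ge2\varepsilon^2.$$

By the Cameron–Martin formula for a Gaussian shift,

$$\frac{d\mathbb P_{\iota'}}{d\mathbb P_\iota}=e^{2\xi-2},\qquad\xi=\frac1\varepsilon\Big(\int g_\lambda\,dY-\langle f_\iota,g_\lambda\rangle\Big),$$

where $\xi$ is standard normal under $\mathbb P_\iota$. The likelihood ratio is at least one on $\{\xi\ge1\}$, so

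$$\mathbb E_\iota|\Delta_{\iota,\lambda}|^2+\mathbb E_{\iota'}|\Delta_{\iota',\lambda}|^2\ge\mathbb E_\iota\Big[\big(|\Delta_{\iota,\lambda}|^2+|\Delta_{\iota',\lambda}|^2\big)\mathbf 1(\xi\ge1)\Big]\ge2\kappa\varepsilon^2 .$$

Sum over the $2^{n-1}$ such pairs and over $\lambda\in I$. By (9),

$$B_0\sum_\iota\mathbb E_\iota\|\hat f_\varepsilon-f_\iota\|_{\mathcal L^2}^2\ge\sum_{\lambda\in I}\sum_\iota\mathbb E_\iota|\Delta_{\iota,\lambda}|^2\ge2^n\,n\,\kappa\varepsilon^2.\qquad\square$$

*Proof of Theorem 3(b).* For each $n\ge1$ there is a set $I\subset\mathbb Z^{2d}$ of $n$ points on which $m\lesssim n^{1/\gamma}$. If $r>0$, put $T=n^{1/\gamma}$ and choose $I$ in the box $[0,T^{1/u}]^d\times[0,T^{1/v}]^d$, which contains at least $T^\gamma=n$ integer points. If $r=0$, choose $I$ among the infinitely many integer points where $m=2$.

By (8), the real signals $f_\iota$ of Lemma 5 satisfy

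$$\|f_\iota\|_{\mathcal M^p_m}\le C_0\,\varepsilon\,n^{1/p+1/\gamma}=C_0\,\varepsilon\,n^{1/q}$$

for some $C_0=C_0(d,p,u,v)$. For $\varepsilon\le R/C_0$ take $n=\lfloor(R/(C_0\varepsilon))^q\rfloor\ge1$. Then all $f_\iota$ lie in $\mathcal B^p_m(R)$, and Lemma 5 bounds the maximal risk from below by

$$\frac{\kappa}{B_0}\,n\,\varepsilon^2\ge\frac{\kappa}{2B_0C_0^q}\,R^q\varepsilon^{2-q}.\qquad\square$$

This completes the proof of Theorems 2 and 3.

### C. Proofs of Remarks 2 and 3

Nothing in this subsection is needed for the theorems.

*Proof of Remark 2.* For $f=0$ and $R\downarrow0$ with $\varepsilon$ fixed, the right side of (5) tends to zero. The risk, however, is positive, because the noise exceeds the threshold with positive probability. So a condition relating $\varepsilon$ to $R$ is needed.

Next fix $\varepsilon$ and $f\ne0$, use soft thresholding, and let $K\to\infty$, so that $\mu\to\infty$. For real centered normal $Z$, the map $\theta\mapsto\mathbb E\,t(\theta+Z;\mu)$ is odd and $1$-Lipschitz, and it tends to zero pointwise. By dominated convergence in $\ell^2$ and (2), $\mathbb E\hat f\to0$ in $\mathcal L^2$. The limit inferior of the risk is thus at least $\|f\|_{\mathcal L^2}^2$, however small $\varepsilon$ is. So $K$ must be restricted from above.

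Finally let $r=0$, and choose distinct $\lambda_j\in\mathbb Z^{2d}$ with $m(\lambda_j)=2$. By (8), $f_j=a g_{\lambda_j}\in\mathcal B^p_m(R)$ for some $a\asymp R$. For any estimator, (9) gives $\langle\hat f_\varepsilon,g_{\lambda_j}\rangle\to0$. Hence the events $E_j=\{|\langle\hat f_\varepsilon,g_{\lambda_j}\rangle|>a/2\}$ satisfy $\mathbb P_0(E_j)\to0$ under the zero signal. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

$$\mathbb P_{f_j}(E_j)\le e^{a^2/(2\varepsilon^2)}\,\mathbb P_0(E_j)^{1/2}\to0 .$$

Outside $E_j$ we have $\|\hat f_\varepsilon-f_j\|_{\mathcal L^2}\ge a/2$. So the minimax risk is at least $a^2/4$ for every $\varepsilon>0$. $\square$

*Proof of Remark 3.* Choose $T$ with $T^{\gamma+p}=(R/\sigma)^p$ and consider

$$\check f=\sum_{\lambda\in\Lambda}t(Y_\lambda;\mu_\lambda)\,h_\lambda,\qquad\mu_\lambda=\sigma\max\big(1,m(\lambda)/T\big)^{p/2}.$$

If $m(\lambda)>T$, then $\mu_\lambda^{2-p}\le\sigma^{2-p}(m(\lambda)/T)^p$. As in Section V-A, therefore,

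$$\sum_\lambda\min(|\vartheta_\lambda|^2,\mu_\lambda^2)\lesssim\sigma^2T^\gamma+\sigma^{2-p}R^pT^{-p}=2R^q\sigma^{2-q}.$$

Applying (7) to $\{m\le T\}$ and to the shells $\{2^jT<m\le2^{j+1}T\}$ gives

$$\sum_\lambda\mu_\lambda^2e^{-\mu_\lambda^2/(2\sigma^2)}\lesssim\sigma^2T^\gamma\sum_{j\ge0}2^{j(\gamma+p)}\exp(-2^{jp}/2)\lesssim R^q\sigma^{2-q}.$$

By Proposition 1 and (2), the series for $\check f$ converges in $\mathcal L^2$ almost surely, and $\mathbb E_f\|\check f-f\|_{\mathcal L^2}^2\lesssim R^q\varepsilon^{2-q}$ on $\mathcal B^p_m(R)$. $\square$

## REFERENCES

[1] Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris, Série I* 296, 1021–1024.

[2] Cai, T. T. (2012). Minimax and adaptive inference in nonparametric function estimation. *Statistical Science* 27(1), 31–50.

[3] Dahlke, S., S. Heuer, H. Holzmann, and P. Tafo (2022). Statistically optimal estimation of signals in modulation spaces using Gabor frames. *IEEE Transactions on Information Theory* 68.

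[4] Delyon, B. and A. Juditsky (1996). On minimax wavelet estimators. *Applied and Computational Harmonic Analysis* 3(3), 215–228.

[5] Donoho, D. L. and I. M. Johnstone (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81(3), 425–455.

[6] Donoho, D. L., R. C. Liu, and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *The Annals of Statistics* 18(3), 1416–1437.

[7] Galperin, Y. V. and S. Samarah (2004). Time-frequency analysis on modulation spaces $M^{p,q}_m$, $0<p,q\le\infty$. *Applied and Computational Harmonic Analysis* 16(1), 1–18.

[8] Gröchenig, K. (2001). *Foundations of Time-Frequency Analysis*. Birkhäuser.

[9] Haltmeier, M. and A. Munk (2012). Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding. arXiv:1205.2240.

[10] Parhi, R. and M. Unser (2023). Modulation spaces and the curse of dimensionality. In *Proceedings of SampTA 2023*.

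[11] Tafo, P. (2023). *Statistical Analysis of Audio Signals using Time-Frequency Analysis*. Dissertation, Philipps-Universität Marburg.

[12] Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
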